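# A SHORT PROOF OF THE ARTSTEIN–WETS SEMICONTINUITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artstein and Wets proved that an integral is lower semicontinuous jointly in the integrand and the probability measure. Their conditions are that the measures converge weakly, the pairs are equi-tight, and the limit integrand is an epi-sublimit that is lower semicontinuous at almost every point for the limit measure. We prove this theorem in full from the definition of weak convergence and the monotone convergence theorem. After a truncation, the argument uses one explicit increasing sequence of bounded Lipschitz functions. It needs no compactness argument, portmanteau theorem or almost sure representation.

## 1. INTRODUCTION

This note gives a short proof of the theorem on which Artstein and Wets [2] base their stability analysis of the stochastic program

$$
(*)\qquad \operatorname*{maximize}_{x\in X}\ \int_\Xi f(x,\xi)\,P(d\xi).
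$$

Here $X$ and $\Xi$ are complete separable metric spaces, and the payoff $f$ may be discontinuous. The theorem is [2, Theorem 3.5]. It asserts that

$$
\liminf_{k\to\infty}\int_\Xi g_k\,dP_k\ \ge\ \int_\Xi g_0\,dP_0 \tag{1.1}
$$

provided that $P_k\to P_0$ weakly, $g_0$ is an epi-sublimit of $g_k$, the pairs $(g_k,P_k)$ are equi-tight, and $g_0$ is lower semicontinuous at $P_0$-almost every point. The original proof approximates $g_0$ by a continuous function on a compact set, extends that function, and covers the compact set by finitely many neighborhoods with null boundaries.

Inequalities of this type go back to Langen [9, Theorem 3.3] and Serfozo [10, Lemma 3.2]. The simplest direct route to (1.1) known to us is the Fatou lemma of Feinberg, Kasyanov and Zadoianchuk [6, Theorem 1.1], as extended to integrands with uniformly integrable negative parts by Feinberg, Kasyanov and Liang [4, Theorem 2.4]. It takes the lower closures of the tail infima $\inf_{k\ge n}g_k$ and applies the portmanteau inequality for semicontinuous functions. That inequality rests on a second approximation. One can also deduce (1.1) from the ordinary Fatou lemma, by placing the work in Skorokhod's representation theorem [3, Theorem 6.7].

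Our proof bypasses the semicontinuous approximants. Once the integrands are made nonnegative, we take the largest $n$-Lipschitz function lying below the constant $n$ and below all the integrands of index at least $n$. It is an admissible test function for weak convergence, and it increases with $n$. Monotone convergence then gives (1.1).

The ingredients have precedents. We take the infimum over a tail from [6]. Lipschitz regularization is classical, see Hausdorff [7], and it is a standard way to prove (1.1) for a fixed semicontinuous integrand, see [1, Section 5.1]. Hess [8, Proposition 3.4] expresses lower epi-limits through such regularizations. Feinberg, Kasyanov and Royset [5] apply them in the decision variable, while relying on [4] for weakly converging measures. Our contribution is to let one index govern the tail, the Lipschitz constant and the upper bound. We have not found the proof in this form in the literature, and we claim no novelty for the inequalities themselves.

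Section 2 contains the definitions, the whole proof, and a comparison with the earlier arguments. Sections 3 and 4 recover from it the continuity of the integral and the stability of $(*)$, under the hypotheses of [2].

## 2. SEMICONTINUITY OF THE INTEGRAL

Let $d$ be the metric of $\Xi$. For a Borel function $g:\Xi\to[-\infty,\infty]$ and a Borel probability measure $P$, write

$$
I(g,P)=\int_\Xi g(\xi)\,P(d\xi),
$$

with the value $-\infty$ when the integral is undefined. The positive and negative parts of $g$ are $g^+$ and $g^-$. Weak convergence $P_k\to P_0$ means that $I(h,P_k)\to I(h,P_0)$ for all bounded continuous $h$. The following notions are those of [2].

**Notation 2.1.** The lower and upper closures of $g$ are

$$
(lc\ g)(\xi)=\sup_{\delta>0}\ \inf_{d(\xi,\eta)<\delta}g(\eta),\qquad uc\ g=-lc\,(-g).
$$

Put $LDisc\ g=\{lc\ g<g\}$ and $UDisc\ g=\{uc\ g>g\}$. Their union, $Disc\ g$, is the set of discontinuities of $g$. The two closures are semicontinuous, so all three sets are Borel when $g$ is.

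**Definition 2.2.** We call $g_0$ an *epi-sublimit* of $g_k$ if

$$
(lc\ g_0)(\xi)\le\liminf_k g_k(\xi_k)\quad\text{whenever }\xi_k\to\xi .
$$

We call it a *hypo-suplimit* of $g_k$ if $-g_0$ is an epi-sublimit of $-g_k$.

**Definition 2.3.** A family of pairs $(g,P)$ is *equi-tight* if to each $\epsilon>0$ there correspond a compact set $K_\epsilon$ and a number $b_\epsilon\ge0$ such that every pair in the family satisfies

1. $P(\Xi\setminus K_\epsilon)<\epsilon$,
2. $|g|\le b_\epsilon$ on $K_\epsilon$,
3. $\int_{\Xi\setminus K_\epsilon}|g|\,dP<\epsilon$.

In particular, $I(g,P)$ is finite for each such pair. We can now state and prove [2, Theorem 3.5].

**Theorem 2.4.** *Let $P_k\to P_0$ weakly, and let $g_0$ be an epi-sublimit of $g_k$. Assume that $\{(g_k,P_k):k=0,1,\ldots\}$ is equi-tight and that $P_0(LDisc\ g_0)=0$. Then*

$$
\liminf_k I(g_k,P_k)\ge I(g_0,P_0).
$$

**Proof.** Fix $\epsilon>0$, and put $b=b_\epsilon$ and $u_k=(g_k+b)^+$. The function $(g_k+b)^-$ vanishes on $K_\epsilon$ and is at most $|g_k|$ elsewhere, so its $P_k$-integral is less than $\epsilon$. Hence

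$$
I(u_k,P_k)\le I(g_k,P_k)+b+\epsilon. \tag{2.1}
$$

For $n=1,2,\ldots$ define

$$
h_n(\xi)=\min\Big\{\,n,\ \inf_{k\ge n,\ \eta\in\Xi}\big[\,u_k(\eta)+n\,d(\xi,\eta)\,\big]\Big\}. \tag{2.2}
$$

Then $0\le h_n\le n$, and $h_n$ is $n$-Lipschitz, being an infimum of such functions (terms equal to $+\infty$ can be discarded). Taking $\eta=\xi$ shows that $h_n\le u_k$ for $k\ge n$. So weak convergence and (2.1) give

$$
I(h_n,P_0)=\lim_k I(h_n,P_k)\le\liminf_k I(g_k,P_k)+b+\epsilon. \tag{2.3}
$$

Raising $n$ in (2.2) shrinks the range of $k$ and lowers no term, so $h_n$ increases to a limit $h$. We check that

$$
h\ge lc\ g_0+b. \tag{2.4}
$$

Fix $\xi$ and a real number $r<(lc\ g_0)(\xi)+b$. There is an integer $N\ge1$ such that $u_k(\eta)>r$ whenever $k\ge N$ and $d(\xi,\eta)<1/N$. Otherwise we could choose $k_1<k_2<\cdots$ and $\xi_{k_j}\to\xi$ with $g_{k_j}(\xi_{k_j})+b\le r$, and setting $\xi_k=\xi$ for the remaining $k$ would contradict Definition 2.2. For $n\ge N$, the bracket in (2.2) therefore exceeds $r$ if $d(\xi,\eta)<1/N$, and is at least $n/N$ if not. Thus $h_n(\xi)\ge\min\{r,n/N\}$, which gives $h(\xi)\ge r$ and proves (2.4).

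Since $lc\ g_0=g_0$ outside a $P_0$-null set, (2.4), monotone convergence and (2.3) yield

$$
I(g_0,P_0)+b\le I(h,P_0)=\lim_n I(h_n,P_0)\le\liminf_k I(g_k,P_k)+b+\epsilon .
$$

Cancel $b$ and let $\epsilon\to0$. ∎

Changing signs gives the upper counterpart, [2, Theorem 3.6].

**Theorem 2.5.** *Let $P_k\to P_0$ weakly, and let $g_0$ be a hypo-suplimit of $g_k$. Assume that $\{(g_k,P_k):k=0,1,\ldots\}$ is equi-tight and that $P_0(UDisc\ g_0)=0$. Then $\limsup_k I(g_k,P_k)\le I(g_0,P_0)$.*

The proof of Theorem 2.4 did not use completeness, separability, the compactness of $K_\epsilon$, or condition (1) of Definition 2.3. It therefore also proves the more general inequality of [4, Theorem 2.4] for probability measures, in the following form.

**Proposition 2.6.** *Let $P_k\to P_0$ weakly on an arbitrary metric space. Let $g$ and $g_k$ be Borel functions with $g(\xi)\le\liminf_k g_k(\xi_k)$ whenever $\xi_k\to\xi$. Assume that*

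$$
\lim_{b\to\infty}\ \limsup_k\ I\big((g_k+b)^-,P_k\big)=0. \tag{2.5}
$$

*Then $\liminf_k I(g_k,P_k)\ge I(g,P_0)$.*

**Proof.** Given $\epsilon>0$, condition (2.5) supplies a $b\ge0$ for which (2.1) holds for all large $k$. This suffices for (2.3). The verification of (2.4), with $g$ in place of $lc\ g_0$, gives $h\ge g+b$. Hence the last display in the proof of Theorem 2.4 holds with $g$ in place of $g_0$. ∎

**Remark 2.7.** Traced back to the definition of weak convergence, the argument of [6] and [4] has four stages:

- (a) For bounded nonnegative integrands, form the lower closures of the tail infima, identify their limit, and apply monotone convergence.
- (b) For each of these closures, apply the portmanteau inequality. Its proof requires a further approximation and passage to the limit, through continuous minorants or through level sets.
- (c) Remove the upper bound by a truncation.
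- (d) Remove the lower bound by another truncation.

Under equi-tightness, (c) and (d) can be done together, but (a) and (b) remain two nested approximations. Our proof keeps (d), as (2.1), and replaces (a), (b) and (c) by the single sequence (2.2). The identification of the limit is no harder than in (a). Stage (b) disappears because the approximants are already bounded and continuous. When all the $g_k$ equal one nonnegative lower semicontinuous function, our argument is the usual proof of (b) by Lipschitz minorants. So the full theorem takes the same number of approximations as the special case which [6] quotes.

## 3. CONTINUITY OF THE INTEGRAL

The two semicontinuity theorems combine into [2, Theorem 4.2].

**Theorem 3.1.** *Let $P_k\to P_0$ weakly, and let $g_0$ be both an epi-sublimit and a hypo-suplimit of $g_k$. If $\{(g_k,P_k):k=0,1,\ldots\}$ is equi-tight and $P_0(Disc\ g_0)=0$, then $I(g_k,P_k)\to I(g_0,P_0)$.*

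**Proof.** Both $LDisc\ g_0$ and $UDisc\ g_0$ are $P_0$-null, so Theorems 2.4 and 2.5 apply. ∎

The error bound of [2, Proposition 4.5] follows as well, with no need to rework the estimates.

**Proposition 3.2.** *Let $P_k\to P_0$ weakly, and let $g_0$ be both an epi-sublimit and a hypo-suplimit of $g_k$. If $|g_k|\le\beta<\infty$ for $k=0,1,\ldots$, then*

$$
\limsup_k\,|I(g_k,P_k)-I(g_0,P_0)|\le I(uc\ g_0-lc\ g_0,\,P_0)\le2\beta\,P_0(Disc\ g_0).
$$

**Proof.** Apply Proposition 2.6 to $g_k$ with $g=lc\ g_0$, and to $-g_k$ with $g=-uc\ g_0$. It shows that every cluster point of $I(g_k,P_k)$ lies in the interval $[I(lc\ g_0,P_0),\,I(uc\ g_0,P_0)]$. This interval also contains $I(g_0,P_0)$, which gives the first inequality. For the second, $uc\ g_0-lc\ g_0$ is at most $2\beta$ and vanishes outside $Disc\ g_0$. ∎

## 4. STABILITY ANALYSIS

For completeness we pass to the problem $(*)$. The deduction is the one in [2, Theorems 5.2 and 5.4]. For payoffs $f_k$ that are Borel in $\xi$, put

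$$
\gamma_k(x)=I(f_k(x,\cdot),P_k),\qquad v_k=\sup_{x\in X}\gamma_k(x).
$$

The functions $\gamma_k$ *hypo-converge* to $\gamma_0$ if, for every $x_0$, we have $\limsup_k\gamma_k(x_k)\le\gamma_0(x_0)$ for all sequences $x_k\to x_0$, and $\gamma_k(y_k)\to\gamma_0(x_0)$ for some sequence $y_k\to x_0$.

**Theorem 4.1.** *Let $P_k\to P_0$ weakly, and assume the following at every $x_0\in X$.*

- *(i) Whenever $x_k\to x_0$, the function $f_0(x_0,\cdot)$ is a hypo-suplimit of $f_k(x_k,\cdot)$, and $\{(f_k(x_k,\cdot),P_k):k=0,1,\ldots\}$ is equi-tight.*
- *(ii) For some sequence $y_k\to x_0$, the function $f_0(x_0,\cdot)$ is an epi-sublimit of $f_k(y_k,\cdot)$.*
- *(iii) $P_0(Disc\ f_0(x_0,\cdot))=0$.*

*Then $\gamma_k$ hypo-converges to $\gamma_0$. If in addition $X$ is compact and nonempty, then $v_k\to v_0$.*

**Proof.** Theorem 2.5 gives $\limsup_k\gamma_k(x_k)\le\gamma_0(x_0)$ whenever $x_k\to x_0$, and Theorem 3.1 gives $\gamma_k(y_k)\to\gamma_0(x_0)$. This is hypo-convergence. Since $v_k\ge\gamma_k(y_k)$ and $x_0$ is arbitrary, we also get $\liminf_k v_k\ge v_0$.

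Now let $X$ be compact, and choose $x_k$ with $\gamma_k(x_k)\ge\min\{v_k-1/k,\,k\}$. Select a subsequence along which $v_k$ tends to its upper limit and $x_k$ tends to some point $x_0$. Replace $x_k$ by $x_0$ at the other indices. Hypo-convergence then yields $\limsup_k v_k\le\gamma_0(x_0)\le v_0$. ∎
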